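# Exploration with Unpredictable Sensor Faults: Long-Run Loss Independent of the Size of the MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exploration along a single trajectory of a finite discounted MDP when some reports of the state and reward are arbitrary. We assume that, whatever has happened so far, the step $k$ steps ahead is faulty with probability at most $\eta$. The case $k=1$ includes every sensor that errs with probability at most $\eta$ on each reading. Rewards are nonnegative and may be unbounded, optimal values are at most $Q_{\max}$, and the Bellman operator has variance at most $\sigma^2$ at the optimal value function.

Given these parameters, with $k\le 1/(1-\gamma)$ and $\eta\le 1/(2k)$, our algorithm has long-run average value loss $O\big((\eta Q_{\max}+\sigma\sqrt\eta)/(1-\gamma)\big)$. This does not depend on the number of states $S$, the number of actions $A$, or $k$. It is optimal up to a constant whenever it is nontrivial. The one-time cost of exploration and the computation are polynomial in $(SA)^k$ and the remaining parameters. We prove that the cost must grow as $(SA)^{\Omega(k)}$.

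## 1 Introduction

A guarantee for exploration is most useful when rare, extreme events cannot spoil it. Pazis, Parr and How [1] pursued this goal with Median-PAC. Their algorithm replaces the average at each state-action by a median of means, so that its bounds depend mainly on the variance of the Bellman operator and allow unbounded rewards.

A median also resists a minority of false samples. This suggests a further question: can an exploring agent tolerate a small rate of false readings, however large the MDP is?

If only rewards are misread, and at random times, a robust estimator at each state-action is the natural answer. A misread *state* is harder, because the sample is filed under the wrong state-action. All the errors may be filed under a few rarely visited states, where they outnumber the true samples. An optimistic agent then stops being curious about states that it has hardly seen. Existing guarantees for corruption-robust exploration reflect this difficulty. They multiply the corruption rate by $SA$ [2, 3], so they say nothing once that rate exceeds $1/(SA)$.

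We show that the size of the MDP can be removed from the long-run loss, provided that the *timing* of faults is unpredictable. Their content may be chosen by an adversary who knows the MDP and the past. There are three results.

- Our algorithm, Witness-PAC, has average value loss $O((\eta Q_{\max}+\sigma\sqrt\eta)/(1-\gamma))$ after a one-time cost (Theorem 5.2). It needs no resets and no coverage or mixing assumption. For fixed $k$, its cost and running time are polynomial.
- No algorithm improves this loss by more than a constant factor (Theorem 6.1).
- The one-time cost must be $(SA)^{\Omega(k)}$, so the exponent in our bound has the right order (Theorem 6.2).

The idea is to judge a sample by what came before it. Among the times when the sensor reports $s$, almost all reports may be false. But the reports made $k$ steps *after* those times are true with probability at least $1-\eta$. Data filed under $s$ therefore tell us reliably about the states that follow, even if they tell us nothing about $s$. Witness-PAC links such data sets into a certificate of optimism, and explores wherever a link is missing.

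To our knowledge, this is the first polynomial-cost exploration guarantee under arbitrary false state reports whose loss is independent of $S$ and $A$. Section 7 discusses related work.

## 2 Background, notation, and definitions

The MDP has $S$ states, $A\ge2$ actions and discount factor $\gamma\in[0,1)$. Action $a$ in state $s$ produces a reward and a next state $(r,s')\sim P(\cdot\mid s,a)$. The reward is nonnegative and has mean $R(s,a)$. The optimal value functions are $V^*$ and $Q^*$. We assume that, for all $(s,a)$,
$$Q^*(s,a)\le Q_{\max},\qquad \operatorname{Var}\big[r+\gamma V^*(s')\big]\le\sigma^2 .$$
The second quantity is the variance of the Bellman operator from [1]. We need it only at $V^*$.

Let $s_t$ and $a_t$ be the true state and the action at time $t\ge0$. The *gap* at time $t$ is
$$\Delta_t=V^*(s_t)-Q^*(s_t,a_t)\in[0,Q_{\max}].$$
The *value loss* over $T$ steps is
$$\mathcal L_T=\sum_{t<T}\mathbb E\Big[V^*(s_t)-\sum_{j\ge0}\gamma^jR(s_{t+j},a_{t+j})\Big].$$
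This is the expected total suboptimality of the agent's non-stationary policy, the quantity whose individual terms are bounded in [1].

## 3 Sensor faults

The agent sees a reported state $x_t$ in place of $s_t$. After it chooses $a_t$, the environment declares step $t+1$ sound or faulty, without telling the agent which.

- On a **sound** step, $(r_t,s_{t+1})$ is drawn afresh from $P(\cdot\mid s_t,a_t)$ and reported truthfully.
- On a **faulty** step, the environment chooses the reported reward, the reported state $x_{t+1}$, and even the true state $s_{t+1}$.

Step $0$ counts as faulty if $x_0\ne s_0$. The environment sees all past actions. It may randomize and keep hidden variables. A *history* $h_t$ contains everything up to step $t$, including the hidden variables. Faults are *sensor-only* if the true state always follows $P$.

**Definition 3.1.** The environment has *$(k,\eta)$-faults* if
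$$\Pr(\text{step }t+k\text{ is faulty}\mid h_t)\le\eta$$
for every history $h_t$ and every rule for choosing later actions, including rules that use the hidden variables.

The definition covers the following cases.

1. A sensor or learned state classifier errs with conditional probability at most $\eta$ at every state, in any manner. Here $k=1$.
2. Outages last at most $k$ steps and begin with conditional probability at most $\eta/k$ per step.
3. Faults are independent with rate $\eta$, and an adversary learns their times $k-1$ steps in advance.

The agent is given $k$, $\gamma$, and upper bounds $\eta>0$, $\sigma$ and $Q_{\max}$.

## 4 Witness PAC exploration

Set
$$\epsilon=2k\eta,\qquad B=Q_{\max}+\sigma/\sqrt\eta,\qquad \Gamma=\gamma^k,\qquad Z=2(SA)^k .$$

**Blocks.** A *block* is $k$ consecutive steps. The agent clips the reported discounted return of a block to $[0,B]$, then rounds it randomly and without bias to $\rho\in\{0,B\}$. The *transcript* of the block is $z=(a_1,x_1,\dots,a_k,x_k,\rho)$, where $x_j$ is the report that follows action $a_j$. There are $Z$ transcripts. We write $\operatorname{end}z=x_k$, and regard a function of states as a function of $z$ through $\operatorname{end}z$.

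A *plan* $\alpha$ chooses each action of a block deterministically from the earlier state reports in that block. Let $\alpha(z)=1$ if the actions in $z$ agree with $\alpha$, and $\alpha(z)=0$ otherwise.

**Kernels.** A *kernel* is an array of the form
$$\mu(z)=\mu(\rho\mid a_1,x_1,\dots,a_k,x_k)\prod_{j=1}^k\mu(x_j\mid a_1,x_1,\dots,a_j),$$
where the factors are conditional probabilities. Under plan $\alpha$, the transcript has law $\alpha(z)\mu(z)$. Kernels form a polytope with $O(kZ)$ constraints, known as the sequence form [13].

A *model* assigns a kernel to each state. The true model $p=(p_s)$ describes a fault-free block started at $s$.

For an array $\mu$ on transcripts and an array $\Lambda$ on pairs of transcripts, define
$$\mu^\alpha f=\sum_z\alpha(z)\mu(z)f(z),\qquad 
\|\mu\|=\tfrac12\max_\alpha\sum_z\alpha(z)|\mu(z)|,\qquad 
\|\Lambda\|=\max_\alpha\sum_z\alpha(z)\|\Lambda(z,\cdot)\| .$$
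For kernels, $\|\mu-\mu'\|$ is the largest total variation distance under any plan. Hence
$$|\mu^\alpha f-\mu'^\alpha f|\le(\max f-\min f)\,\|\mu-\mu'\| .\tag{1}$$
For a model $p'$, let $(\mu\otimes p')(z,z')=\mu(z)\,p'_{\operatorname{end}z}(z')$. Note that $\|\mu\otimes p'\|=\|\mu\|$.

**Records and scores.** The agent acts in *moves*. A move is either one greedy block or a *probe*, which consists of two blocks of uniformly random actions. Moves are grouped into windows. Window $w$ has $L_w$ moves, where
$$\iota_w=2\ln\frac{Zw}{\epsilon\delta},\qquad n_w=\Big\lceil\frac{Z^4\iota_w}{\epsilon^4}\Big\rceil,\qquad L_w=\Big\lceil\frac{Sn_w}{\epsilon}\Big\rceil .$$

Let $N_s$ be the number of moves in the window that start with report $s$. If $N_s\ge n_w$, the window yields a *record* $(m_s,M_s)$ for $s$:
$$m_s(z)=\frac{A^k}{\epsilon N_s}\,\#\{\text{probes from }s\text{ with first transcript }z\},$$
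$$M_s(z,z')=\frac{A^{2k}}{\epsilon N_s}\,\#\{\text{probes from }s\text{ with transcripts }z,z'\}.$$

A model $p'$ receives two kinds of score, both convex in $p'$:
$$\text{record score: }\ \|M_s-m_s\otimes p'\|,\qquad\quad \text{window score: }\sum_{s:\,N_s\ge n_w}\frac{N_s}{L_w}\,\|m_s-p'_s\| .$$
The record score tests $p'$ only on the second block of the probes. It remains valid even if every report of $s$ was false.

**Algorithm 1 (Witness-PAC).** Start with any model $\hat p$. Each state stores at most one record, called its *witness*, and initially stores none. Let $K=\lceil3SZ^2/\epsilon^2\rceil$. For $w=1,2,\dots$:

1. Set $u(s)=\min\{1,\|m-\hat p_s\|\}$ if $s$ has a witness $(m,M)$, and $u(s)=1$ otherwise.
2. Run value iteration from $0$ until $\|V-\mathcal BV\|_\infty\le\epsilon B/2$, where
$$\mathcal BV(s)=\min\Big\{Q_{\max},\ \max_\alpha\hat p_s^{\,\alpha}(\rho+\Gamma V)+2Bu(s)\Big\}.$$
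Let $\alpha_s$ attain the inner maximum.
3. Make $L_w$ moves. Each is a probe with probability $\epsilon$, independently. Otherwise it follows $\alpha_x$ for one block, where $x$ is the current report.
4. Form the new records. Consider the window score of $\hat p$, and its record scores on all new records and all witnesses. While one of these exceeds $4\epsilon$, take a subgradient $G$ of that score, and replace $\hat p$ by the Euclidean projection of $\hat p-\frac{\epsilon}{3Z}G$ onto the set of models. Allow at most $K$ such updates over the whole run.
5. For each $s$, compare its old witness and its new record, where these exist. Keep as witness the one whose array $m$ is closer to $\hat p_s$.

The bonus $u(s)$ does not shrink just because $s$ is reported often. It shrinks when the agent finds a record for $s$ that agrees with a model which has passed all the current tests.

## 5 Analysis

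The proofs for this section are in Appendix A.

**Lemma 5.1.** Each step of Witness-PAC uses a number of arithmetic operations and projections onto the kernel polytope that is polynomial in $(SA)^k$, $1/\eta$ and $1/(1-\gamma)$.

**Theorem 5.2.** Suppose that the MDP satisfies the assumptions of Section 2, and that the environment has $(k,\eta)$-faults with $k\le1/(1-\gamma)$ and $0<\eta\le1/(2k)$. With probability at least $1-\delta$, Witness-PAC satisfies, for all $T$ simultaneously,
$$\sum_{t<T}\Delta_t\le400\,\big(\eta Q_{\max}+\sigma\sqrt\eta\big)\,T+BC_0,\tag{2}$$
where
$$C_0=O\!\left(\frac{S^3(SA)^{6k}}{\eta^7}\,\ln\frac{SA}{\eta\delta}\right).$$
When it is run with $\delta=\eta$, for all $T$,
$$\mathcal L_T\le\frac{402\,(\eta Q_{\max}+\sigma\sqrt\eta)}{1-\gamma}\Big(T+\frac1{1-\gamma}\Big)+\frac{B(C_0+k)}{1-\gamma}.\tag{3}$$

For example, take rewards in $[0,1]$ and $Q_{\max}=1/(1-\gamma)$. The proof uses $\sigma$ only to bound the clipping error. Here block returns never exceed $Q_{\max}$, so we may set $\sigma=0$ in the algorithm and the bounds. The average value loss is then $O(\eta/(1-\gamma)^2)$ in MDPs of every size.

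Unlike the bounds in [1], these concern running sums. This is necessary. In the first example in the proof of Theorem 6.1, every agent has a gap of at least $Q_{\max}/2$ on an expected fraction $\eta/4$ or more of its steps.

## 6 Lower bounds

Both lower bounds use sensor-only faults. Their proofs are in Appendix B.

**Theorem 6.1.** Suppose that $\eta\le1-\gamma$ and $\sigma\sqrt\eta\le(1-\gamma)Q_{\max}$. For every algorithm and every $T$, there is an MDP as in Section 2, with sensor-only $(1,\eta)$-faults, on which
$$\mathbb E\sum_{t<T}\Delta_t\ge\frac{(\eta Q_{\max}+\sigma\sqrt\eta)\,T}{12},\qquad 
\mathcal L_T\ge\frac{(\eta Q_{\max}+\sigma\sqrt\eta)\,T}{12(1-\gamma)}-\frac{Q_{\max}}{(1-\gamma)^2}.$$

Outside this range, the coefficient of $T$ in (3) exceeds the trivial bound $Q_{\max}$. Also, $(1,\eta)$-faults are $(k,\eta)$-faults for every $k$. Thus the long-run loss in Theorem 5.2 is optimal up to a constant whenever it is nontrivial.

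**Theorem 6.2.** Fix $k\ge3$ and let $q$ be a sufficiently large prime. For every algorithm there is an MDP with
$$A=q^k,\qquad S\le2A,\qquad\gamma=1-1/k,\qquad Q_{\max}=2,\qquad\sigma=0,$$
and with sensor-only $(k,k^2/q)$-faults, on which $\mathcal L_T\ge T/12$ for $T=A^{k-2}$.

In these MDPs, $\eta Q_{\max}/(1-\gamma)=2k^3/q$. Consider any guarantee of the form $\mathcal L_T\le c\,\eta Q_{\max}T/(1-\gamma)+C$. If $c$ is a constant, or even as large as $A^{1/k}/(48k^3)$, then
$$C\ge A^{k-2}/24=(SA)^{\Omega(k)}.$$
So $k$ does not affect the best attainable loss, but it determines the order of the exponent in the cost of attaining it.

## 7 Discussion and future work

**Corruption-robust exploration.** The closest guarantees are those of Lykouris et al. [2] and Wei, Dann and Zimmert [3] for episodic MDPs. If every episode containing a fault is counted as corrupted, the bound of [3] gives a long-run loss of order $\eta SA$, times horizon and logarithmic factors. Their adversary may choose when to act, and ours may not. Theorem 5.2 shows that this restriction removes the whole factor $SA$. Zhang et al. [4] tolerate a constant corruption rate against a stronger adversary, but they assume an exploratory reset distribution. Their error depends on its condition number and on $A$.

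**Random contamination.** Randomly timed arbitrary errors are Huber's model [17]. Chen et al. [6] obtained dimension-free error under this model for regression and contextual bandits. Maity and Mitra [5] study value estimation with contaminated rewards and correctly observed states, and prove a $\sqrt\eta$ lower bound. The second example in our Theorem 6.1 is the standard two-point argument of that kind. Heavy-tailed rewards without faults are treated in [1, 16].

**Partial observability.** A fixed, sufficiently informative observation kernel gives a POMDP that can be learned to arbitrary accuracy. This can be done with polynomially many samples but inefficient computation [7], or in quasi-polynomial time [8]. Those results do not cover history-dependent adversarial reports. Guarantees for approximate state representations [9] require the observed process to be nearly Markov after every history, which fails after a false report.

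**Tools.** Conditioning on an earlier reading to overcome error in a later one resembles the use of instrumental variables, as in [10]. We also use optimism [11], importance weighting of random actions [12], and the relaxation method for convex feasibility [14]. The construction in Theorem 6.2 borrows the soundness mechanism of the sum-check protocol [15].

**Limitations.** The polynomial $C_0$ is large, and we claim optimality only for the order of its exponent in $k$. The algorithm needs upper bounds on its parameters. It remains open whether, for $k=1$, the optimal loss can be reached at a cost nearly linear in $SA$.

## 8 Appendix A: Analysis

We first study single blocks, then records, then windows. Lemma 5.1 and Theorem 5.2 are proved at the end. Throughout, we write $Q=Q_{\max}$ and use $Q\le B$, $\epsilon\le1$ and $Z\ge\max\{4S,\,2k+2\}$.

**Definition 8.1.** For a history $h=h_t$:

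- $\varphi(h)\in[0,k+1]$ is the largest expected number of faulty steps among $t,\dots,t+k$, over all rules for choosing actions.
- $\lambda_h$ is the kernel of the next block in the actual environment. That is, $\lambda_h(z)$ is the probability of the reports and rounded return in $z$ when the actions in $z$ are played.
- $\Lambda_h(z,z')$ is the corresponding array for the next two blocks.

For a plan $\alpha$ and a function $W$ on states, let $T^\alpha W(s)$ be the expectation of $\sum_{j<k}\gamma^jr_j+\Gamma W(s_k)$ in a fault-free block from $s$. Thus $V^*=\max_\alpha T^\alpha V^*$.

The first lemma is the reason for using probes of two blocks. Its part (c) holds after every history, including those that end in a false report.

**Lemma 8.2.** Let $h$ be a history with current report $x$, and let $h'$ be the history $k$ steps later.

(a) Under every rule for choosing actions, $\mathbb E[\varphi(h')\mid h]\le\epsilon$.

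(b) $\|\lambda_h-p_x\|\le\varphi(h)$.

(c) $\|\Lambda_h-\lambda_h\otimes p\|\le\epsilon$.

*Proof.* (a) Follow the given rule for $k$ steps, and then a rule attaining $\varphi(h')$. Each of the $k+1$ steps counted by $\varphi(h')$ is at least $k$ steps after $h$. By Definition 3.1 and the tower property, each is faulty with probability at most $\eta$. Finally, $(k+1)\eta\le\epsilon$.

(b) Fix a plan. Couple the actual block with a fault-free block from $x$, so that they agree until the first faulty step. The transcripts can differ only if the current step or one of the next $k$ is faulty. This has probability at most $\varphi(h)$.

(c) We have $\Lambda_h(z,\cdot)=\lambda_h(z)\,\mathbb E[\lambda_{h'}\mid h,z]$. The conditional law of $h'$ here is the same for every plan that agrees with $z$. By convexity, (b) and (a),
$$\|\Lambda_h-\lambda_h\otimes p\|=\max_\alpha\sum_z\alpha(z)\lambda_h(z)\,\big\|\mathbb E[\lambda_{h'}\mid h,z]-p_{\operatorname{end}z}\big\|\le\max_\alpha\mathbb E^\alpha[\varphi(h')\mid h]\le\epsilon.\qquad\square$$

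The next two lemmas control the effect of clipping and the gaps within a block.

**Lemma 8.3.** For all $s$, $\alpha$ and $W$,
$$0\le T^\alpha W(s)-p_s^\alpha(\rho+\Gamma W)\le\epsilon B/2 .$$

*Proof.* The difference is $\mathbb E(Y-B)_+$, where $Y=\sum_{j<k}\gamma^jr_j\ge0$. Let
$$\Xi=\sum_{j<k}\gamma^j\big(r_j+\gamma V^*(s_{j+1})-Q^*(s_j,a_j)\big).$$
This is a sum of martingale differences, so $\mathbb E\,\Xi^2\le k\sigma^2$. Since $Q^*(s,a)\le V^*(s)$, telescoping gives $Y\le Q+\Xi$.

If $\sigma=0$, the difference is zero. Otherwise, apply $(y-c)_+\le y^2/(4c)$ with $c=\sigma/\sqrt\eta$. This gives $\mathbb E(Y-B)_+\le k\sigma\sqrt\eta/4\le\epsilon B/8$. $\square$

**Lemma 8.4.** Let $U=\sum_{j<k}\gamma^j\Delta_{t+j}$. Under every rule for choosing actions,
$$\mathbb E[U\mid h_t]\le Q+Q\varphi(h_t).$$
Under a plan $\alpha$,
$$\mathbb E[U\mid h_t]\le V^*(x_t)-T^\alpha V^*(x_t)+Q\varphi(h_t).$$

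*Proof.* Define
$$\zeta_t=V^*(s_t)-R(s_t,a_t)-\gamma V^*(s_{t+1}).$$
The difference $\Delta_t-\zeta_t$ has conditional mean zero if step $t+1$ is sound. Its absolute value is always at most $Q$.

Let $\tau\ge0$ be a stopping time, counted from $t$. The sum $\sum_{\tau\le j<k}\gamma^j\zeta_{t+j}$ telescopes, and it is at most $Q$ because $R\ge0$ and $V^*\ge0$. Therefore
$$\mathbb E\sum_{\tau\le j<k}\gamma^j\Delta_{t+j}\le Q\Pr(\tau<k)+Q\,\mathbb E\,\#\{j:\tau<j\le k,\ \text{step }t+j\text{ is faulty}\}.$$
Taking $\tau=0$ proves the first claim.

For the second, let $\tau$ be the first $j\ge0$ for which step $t+j$ is faulty. The right side is then at most $Q\varphi(h_t)$. The terms of $U$ with $j<\tau$ agree with those of the coupled fault-free block. All terms of that block are nonnegative, and their expected sum is $V^*(x_t)-T^\alpha V^*(x_t)$. $\square$

We now fix a window and drop the index $w$.

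**Definition 8.5.** Let $\hat p$, $u$ and $V$ be those used during the window, and set
$$d(s)=\|\hat p_s-p_s\|\in[0,1],\qquad D=V^*-V\in[-Q,Q].$$
Let $h^i$ and $x^i$ be the history and the report at the start of move $i$, and let $\varphi_i=\varphi(h^i)$. Let $U_i$ be the sum of the quantity $U$ of Lemma 8.4 over the one or two blocks of move $i$. Set
$$J_i=U_i+\Gamma D(x^{i+1})-D(x^i).$$
We write $\mathbb E_i$ for expectation conditional on everything before move $i$.

For a record of state $s$, let $\bar\lambda$ and $\bar\Lambda$ be the averages of $\lambda_{h^i}$ and $\Lambda_{h^i}$ over the moves with $x^i=s$ in the window that produced the record.

The array $\bar\lambda$ is a kernel. By Lemma 8.2(c) and convexity,
$$\|\bar\Lambda-\bar\lambda\otimes p\|\le\epsilon.\tag{4}$$

**Lemma 8.6.** With probability at least $1-\delta$, the following hold in every window.

(a) Every new record satisfies $\|m-\bar\lambda\|\le\epsilon$ and $\|M-\bar\Lambda\|\le\epsilon$.

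(b) $\sum_{i\le L}\varphi_i\le2\epsilon L$.

(c) $\sum_{i\le L}(J_i-\mathbb E_iJ_i)\le\epsilon BL$.

*Proof.* We use the Azuma–Hoeffding inequality. If each of $N$ martingale differences lies conditionally in an interval of length $b$, their sum exceeds $y$ with probability at most $\exp(-2y^2/(Nb^2))$.

(a) Fix $s$, a pair $(z,z')$, and an integer $N\in[n,L]$. Consider the first $N$ moves with $x^i=s$, padding with zero differences if there are fewer. The variable
$$\frac{A^{2k}}{\epsilon}\,\mathbf 1\{\text{move }i\text{ is a probe with transcripts }z,z'\}$$
has conditional mean $\Lambda_{h^i}(z,z')$. The average deviation exceeds $\epsilon/(2S^{2k})$ in absolute value with probability at most
$$2\exp(-8N\epsilon^4/Z^4)\le2e^{-8\iota}.$$
The same bound holds for each coordinate of $m$. A plan agrees with $2S^k$ transcripts, so these coordinate bounds imply (a). A union bound gives failure probability at most $4SLZ^2e^{-8\iota}$.

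(b) Lemma 8.2(a) gives $\mathbb E_{i-1}\varphi_i\le\epsilon$ for $i\ge2$. Also $\varphi_1\le k+1\le\epsilon L/2$. A deviation of $\epsilon L/2$ has probability at most $\exp(-\epsilon^2L/(2(k+1)^2))\le e^{-8\iota}$.

(c) Conditionally, $J_i$ lies in an interval of length $(2k+2)Q\le ZB$. The failure probability is at most $\exp(-2\epsilon^2L/Z^2)\le e^{-8\iota}$.

Let $X=Zw/(\epsilon\delta)$, so that $\iota=2\ln X\le X$. Since $L\le4SZ^4\iota/\epsilon^5$, we have $4SLZ^2+2\le2X^9$. Window $w$ therefore fails with probability at most $2X^{-7}\le\delta/(2w^2)$. Sum over $w$. $\square$

From here until the proof of (3), we work on the event of Lemma 8.6. The true model passes every test with room to spare, which limits the number of updates.

**Lemma 8.7.** Step 4 of Algorithm 1 always ends with all the scores it considers at most $4\epsilon$.

*Proof.* By (4) and Lemma 8.6(a), every record score of $p$ is at most
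$$\|M-\bar\Lambda\|+\|\bar\Lambda-\bar\lambda\otimes p\|+\|\bar\lambda-m\|\le3\epsilon .$$
By Lemma 8.2(b) and Lemma 8.6(a,b), every window score of $p$ is at most $\epsilon+\frac1L\sum_i\varphi_i\le3\epsilon$. By convexity, every update therefore has $\langle G,\hat p-p\rangle\ge\epsilon$.

Each score is a maximum of affine functions, indexed by plans and signs. For a record score, the gradient of such a function has coordinate $(y,z')$ bounded in absolute value by
$$\tfrac12\sum_{z:\operatorname{end}z=y}\alpha(z)m(z).$$
Since $\sum_z\alpha(z)m(z)\le1+2\epsilon\le3$, we get $\|G\|_2^2\le3Z$. For a window score, coordinate $(s,z)$ is at most $N_s/(2L)$ in absolute value, and the same bound holds.

Projection does not increase the distance to $p$. So each update decreases $\|\hat p-p\|_2^2$ by at least
$$2\cdot\frac{\epsilon}{3Z}\cdot\epsilon-\Big(\frac{\epsilon}{3Z}\Big)^2\,3Z=\frac{\epsilon^2}{3Z}.$$
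Initially $\|\hat p-p\|_2^2\le SZ$. Hence a $(K+1)$-st update is never called for. $\square$

We can now prove approximate optimism. The model may be entirely wrong at some states. But each witness supplies a kernel under which the *average* model error is small, and the bonus pays for switching to that kernel. This is the step that avoids any dependence on $S$ and $A$.

**Lemma 8.8.** In every window and for every state $s$,
$$D(s)\le2B\,d(s)+\frac{17\epsilon B}{1-\Gamma}.$$

*Proof.* Let $(m,M)$ be any witness, with averages $\bar\lambda$ and $\bar\Lambda$. By (4), Lemma 8.6(a) and Lemma 8.7,
$$\begin{aligned}
\max_\alpha\bar\lambda^\alpha d&=\|\bar\lambda\otimes p-\bar\lambda\otimes\hat p\|\\
&\le\|\bar\lambda\otimes p-\bar\Lambda\|+\|\bar\Lambda-M\|+\|M-m\otimes\hat p\|+\|m-\bar\lambda\|\le7\epsilon .
\end{aligned}\tag{5}$$

Let $b=\max\{0,\ \max_s(D(s)-2Bd(s))\}$, and fix $s$. If $\mathcal BV(s)=Q$, then $D(s)\le\epsilon B/2$.

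Otherwise $u(s)<1$, so $s$ has a witness, and its kernel satisfies $\|\bar\lambda-\hat p_s\|\le u(s)+\epsilon$. Choose $\alpha$ with $V^*(s)=T^\alpha V^*(s)$. Then
$$\begin{aligned}
D(s)&\le p_s^\alpha(\rho+\Gamma V^*)-\hat p_s^{\,\alpha}(\rho+\Gamma V)-2Bu(s)+\epsilon B\\
&\le2Bd(s)+\Gamma\hat p_s^{\,\alpha}D-2Bu(s)+\epsilon B\\
&\le2Bd(s)+\Gamma\bar\lambda^\alpha D+3\epsilon B\\
&\le2Bd(s)+\Gamma b+17\epsilon B .
\end{aligned}$$
The first line uses Lemma 8.3 and the stopping rule of value iteration. The second and third use (1), since $\rho+\Gamma V^*$ and $D$ each lie in an interval of length $2B$. The last uses $D\le b+2Bd$ and (5).

In both cases $D(s)-2Bd(s)\le\Gamma b+17\epsilon B$. Hence $b\le\Gamma b+17\epsilon B$, which proves the lemma. $\square$

Call a window *quiet* if the model is not updated at its end. At most $K$ windows are not quiet. Let $u'$ be the bonus in the following window. After a quiet window, step 5 gives $u'\le u$.

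**Lemma 8.9.** In a quiet window, with $\Phi=\sum_s(u(s)-u'(s))$,
$$\sum_{i\le L}U_i\le BL\,(73\epsilon+2\Phi).$$

*Proof.* The window scores of $\hat p$ and $p$ are at most $4\epsilon$ and $3\epsilon$. States without a new record account for at most $Sn\le\epsilon L$ moves. For every other state,
$$d(s)\le\|m_s-\hat p_s\|+\|m_s-p_s\|,\qquad u'(s)\le\|m_s-\hat p_s\|.$$
Therefore
$$\sum_id(x^i)\le8\epsilon L,\qquad\sum_iu(x^i)\le5\epsilon L+L\Phi.\tag{6}$$

Suppose that move $i$ is greedy, with $x=x^i$ and $\alpha=\alpha_x$. By Lemma 8.4, Lemma 8.2(b) and (1), the expectation of $J_i$ is at most
$$V^*(x)-T^\alpha V^*(x)+\Gamma p_x^\alpha D-D(x)+3Q\varphi_i=V(x)-T^\alpha V(x)+3Q\varphi_i .$$
By step 2, (1) and Lemma 8.3,
$$V(x)-T^\alpha V(x)\le2Bd(x)+2Bu(x)+\epsilon B/2 .$$

Suppose instead that move $i$ is a probe. By Lemmas 8.4 and 8.2(a), its two blocks contribute at most $Q+Q\varphi_i$ and $2Q$ in expectation. The terms involving $D$ contribute at most $2Q$.

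A probe has probability $\epsilon$, so
$$\mathbb E_iJ_i\le B\big(2d(x^i)+2u(x^i)+3\varphi_i+6\epsilon\big).$$
Together with (6) and Lemma 8.6(b,c), this gives
$$\sum_iJ_i\le BL\,(39\epsilon+2\Phi).$$

Finally, by telescoping, Lemma 8.8 and (6),
$$\sum_i(U_i-J_i)\le(1-\Gamma)\sum_iD(x^i)+2Q\le33\epsilon BL+2Q\le34\epsilon BL .$$
Adding the last two bounds proves the lemma. $\square$

**Proof of Lemma 5.1.** Each norm, and a subgradient of it, is computed by backward induction on a tree with at most $Z^2$ leaves. Step 4 makes at most $K$ updates. Each requires at most $2S+1$ scores and $S$ projections.

The operator $\mathcal B$ is a $\Gamma$-contraction in the maximum norm, so step 2 takes $O(\ln(2/\epsilon)/(1-\gamma))$ iterations. Each iteration consists of $S$ backward inductions on trees with $Z$ leaves. $\square$

**Proof of Theorem 5.2.** Since $\gamma\ge1-1/k$, we have $\gamma^j\ge1/e$ for $j<k$. The sum of the gaps in a window is thus at most $e\sum_iU_i$. A complete window has at least $kL$ steps, and $\epsilon=2k\eta$. By Lemma 8.9, a complete quiet window contributes at most $397\eta B$ per step, plus $6BL\Phi$.

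The sum $\sum_su(s)$ lies in $[0,S]$ and can increase only after a window that is not quiet. So the total of $\Phi$ over quiet windows is at most $S(K+1)$.

Suppose that time $T-1$ lies in window $w\le T$. Apart from complete quiet windows, at most $K+1$ windows have begun. Each contributes at most $2kQL_w$. Hence
$$\sum_{t<T}\Delta_t\le397\eta BT+(6S+2k)(K+1)BL_w .$$

The last term is at most $aB\iota_w$ for some $a=O(kS^3Z^6/\epsilon^7)$. We have $\iota_w\le\iota_1+2\ln T$ and
$$2a\ln T\le\eta T+2a\ln(2a/\eta).$$
Since $\eta B=\eta Q+\sigma\sqrt\eta$, this proves (2) with $C_0=a\big(\iota_1+2\ln(2a/\eta)\big)$.

For (3), take $\delta=\eta$. The failure event adds at most $\eta QT$ to the expected sum of gaps. With $\zeta_t$ as in Lemma 8.4,
$$\mathcal L_T=\sum_{j\ge0}\gamma^j\sum_{t<T}\mathbb E\zeta_{t+j},\qquad 
\mathbb E\zeta_t\le y_t:=\mathbb E\Delta_t+Q\Pr(\text{step }t+1\text{ is faulty}).$$
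Every step from $k$ onward is faulty with probability at most $\eta$. So, for every $T'$,
$$\sum_{t<T'}y_t\le402\eta BT'+B(C_0+k).$$
Since $y_t\ge0$, the inner sum for index $j$ is at most this bound with $T'=T+j$. Summing over $j$ gives (3). $\square$

## 9 Appendix B: Lower bounds

**Proof of Theorem 6.1.** We give one example for each term, and again write $Q=Q_{\max}$.

*The term $\eta Q$.* There are two main states, left and right, each with a different correct action. The correct action pays $(1-\gamma)Q$ and leads to a uniformly random main state. The other action pays $0$ and enters a deterministic corridor of $m=\lceil1/(1-\gamma)\rceil$ states with zero reward. The corridor exits to a uniformly random main state, and the initial state is a uniformly random main state.

Both main states have value $Q$, so the Bellman variance is zero. A wrong action has gap $(1-\gamma^{m+1})Q\ge Q/2$.

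Let steps be faulty independently with probability $\eta$. A fault at a main state reports an independent, uniformly random main state. Any agent then errs with probability at least $\eta/2$ on each visit to a main state.

Let $v$ and $\omega$ be the expected numbers of such visits and of errors before time $T$. Since $m\le2/(1-\gamma)\le2/\eta$,
$$T\le v+m\omega\le(2/\eta+m)\,\omega\le4\omega/\eta .$$
So the expected sum of gaps is at least $\eta QT/8$.

*The term $\sigma\sqrt\eta$.* There is one state. Action 2 always pays $\sigma\sqrt\eta/2$. Consider two environments.

- In the first, action 1 pays $\sigma/\sqrt\eta$ with probability $\eta$ and $0$ otherwise. There are no faults.
- In the second, action 1 pays $0$. Independent faults of rate $\eta$ report its reward as $\sigma/\sqrt\eta$.

Both satisfy the assumptions of Section 2, and their reports have the same law. Their optimal actions differ, and the wrong action has gap $\sigma\sqrt\eta/2$ in each. In one of them, the expected sum of gaps is at least $\sigma\sqrt\eta\,T/4$.

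The first claim follows from $\max\{x/8,\,y/4\}\ge(x+y)/12$. With sensor-only faults, $\mathbb E\zeta_t=\mathbb E\Delta_t$, so
$$\mathcal L_T\ge\sum_{t<T}\frac{1-\gamma^{t+1}}{1-\gamma}\,\mathbb E\Delta_t .$$
This gives the second claim. $\square$

**Proof of Theorem 6.2.** States are pairs $(w,v)$, where $w$ is a word over $\mathbb F_q$ of length at most $k-1$ and $v\in\mathbb F_q$. Actions are vectors $a\in\mathbb F_q^k$. Thus $A=q^k$ and $S\le2A$. The initial state is $(\emptyset,0)$, and the states with $|w|=k-1$ are called leaves. Define
$$g_{v,a}(X)=v+a_1X+\dots+a_kX^k .$$

*The reference process.* From a non-leaf $(w,v)$, action $a$ leads to $(wx,\,g_{v,a}(x))$, with $x$ uniform in $\mathbb F_q$. From a leaf, every action returns to the initial state. All rewards are zero. The process runs in cycles of $k$ steps.

*The MDP $M_f$.* For every word $w$ with $|w|<k-1$, choose a secret action $f(w)$ independently and uniformly. Define labels by
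$$\ell(\emptyset)=0,\qquad\ell(wx)=g_{\ell(w),f(w)}(x).$$
Call $(w,v)$ *valid* if $v=\ell(w)$. The MDP $M_f$ differs from the reference process in two ways.

1. Acting at a valid leaf pays $1$.
2. At a non-leaf with $(v,a)\ne(\ell(w),f(w))$, let $E$ be the set on which $g_{v,a}$ and $g_{\ell(w),f(w)}$ agree. These polynomials are distinct, so $|E|\le k$. Here $x$ is uniform on $\mathbb F_q\setminus E$.

The secret action at a valid non-leaf leads only to valid states. Every other state-action at a non-leaf leads only to invalid states. So $V^*$ depends only on depth and validity, and the Bellman variance is zero.

From any state, a reward can be collected after at most $2k-1$ steps. Rewards are at least $k$ steps apart. Hence
$$0.09\le\tfrac23e^{-2}\le\gamma^{2k-1}\le V^*\le\frac1{1-\gamma^k}<2 .$$

*The faults.* At each step, independently with probability $k/q$, an outage begins. It makes that step and the next $k-1$ steps faulty. These are $(k,k^2/q)$-faults. The true state always follows $M_f$.

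Reports are truthful, with one exception. Suppose that an outage begins on a transition of type 2 above, and that the sensor has not yet lied in the current cycle. Then, with probability $|E|/k$, the sensor draws $x$ uniformly from $E$ and reports $(wx,\,g_{v,a}(x))$. For the rest of the cycle it reports a simulation of the reference process from that state.

The outage lasts long enough for this simulation. At the end of the cycle, both the true and the simulated trajectory are back at the initial state.

*Indistinguishability.* On a transition of type 2 with no earlier lie in the cycle, a lie begins with probability $|E|/q$. The reported $x$ is therefore uniform on all of $\mathbb F_q$.

Call a cycle *winning* if the agent plays $f(w)$ at each of its $k-1$ reported non-leaf words. In a cycle that is not winning, both the true and the reported rewards are zero. Until the first winning cycle is completed, the interaction can thus be coupled with a run of the agent on the reference process.

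That run is independent of $f$, so each of its cycles is winning with probability $A^{1-k}$. Averaging over $f$, a union bound gives
$$\mathbb E\,R(s_t,a_t)\le(t+1)A^{1-k}.$$
For $t<T=A^{k-2}$, it follows that
$$\mathbb E\sum_{j\ge0}\gamma^jR(s_{t+j},a_{t+j})\le(kt+k^2)A^{1-k}\le2k^2/A .$$
The average of $\mathcal L_T$ over $f$ is therefore at least $(0.09-2k^2/A)\,T$. For large $q$ this is at least $T/12$, so some $f$ has $\mathcal L_T\ge T/12$. $\square$
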